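# A Short Proof of the Experiment Bound for the CITRIS Intervention Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the main result of Lippe et al. (2022b): for $K$ causal variables, the smallest number of experiments satisfying the intervention condition of CITRIS is $\lfloor\log_2 K\rfloor+2$. We assume that every experiment can occur in every state of the system, and that each variable has two different mechanisms, selected by its own binary intervention target. The proof records each intervention pattern relative to the first experiment. The condition then says exactly that the patterns are distinct positive integers below $2^{N-1}$, where $N$ is the number of experiments. Both the lower bound and an optimal design follow at once.

## 1 INTRODUCTION

Causal representation learning seeks the causal variables behind high-dimensional observations, often with the help of interventions. The method CITRIS (Lippe et al., 2022a) uses temporal data with known intervention targets. It requires each variable to remain dependent on its own target when the previous state and any one other target are given. Since experiments are costly, one wants to know how few of them can meet this requirement.

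Lippe et al. (2022b, Proposition 3.2) showed that the answer for $K$ variables is $\lfloor\log_2K\rfloor+2$. Their argument splits the requirement into four conditions, first on time steps and then on experiments. It then counts binary codes in two stages. The first excludes equal and constant codes, and the second doubles the count to exclude complementary codes.

In this paper, we replace the four conditions and the two stages by one observation. Measured relative to the first experiment, every intervention pattern starts with a zero. If one pattern is a function $f$ of another, this forces $f(0)=0$, so $f$ is zero or the identity. What remains is to count the positive integers below a power of two. The proof invokes no earlier result and includes the passage from conditional dependence to intervention patterns. It holds whenever all experiments can occur in every state and each variable's target switches it between two different mechanisms.

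Like the original proposition, our result concerns the intervention condition. Recovering the latent variables from observations is a separate step, for which Lippe et al. (2022b) appeal to the identifiability theorem of CITRIS. We neither use nor reprove that theorem. Appendix A shows that this step needs assumptions beyond the condition itself.

## 2 RELATED WORK

### 2.1 INTERVENTION DESIGN

For observed causal variables, Eberhardt et al. (2005) showed that logarithmically many experiments determine the causal graph under standard assumptions. Hyttinen et al. (2013) connected such designs to separating systems, whose study by binary codes goes back to Rényi (1961). Distinct, non-constant and non-complementary binary patterns also arise in locating arrays of strength one (Colbourn et al., 2016).

The normalization we use is a standard device. Toda and Vigan (2011, Definition 3 and Lemma 3.1) encode a bipartition by marking the elements that it separates from the first element. Their Proposition 3.16, on the smallest set with a separating family of $K$ proper bipartitions, contains the same number as the bound below. We claim neither the device nor the count as new. Our contribution is to apply the device before analyzing the intervention condition, which removes the case distinctions from that analysis.

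### 2.2 CAUSAL REPRESENTATION LEARNING

The setting and the condition are due to Lippe et al. (2022a). The bound and its attainment by binary codes with an observational regime are due to Lippe et al. (2022b), whose proof is the only earlier one we know. Related conditions appear in iCITRIS (Lippe et al., 2023a) and in BISCUIT (Lippe et al., 2023b), which quotes the bound.

More recently, Lee et al. (2026) obtained logarithmic designs for linear models with unknown targets. Cao et al. (2026) showed that $\lceil\log_2(K+1)\rceil$ environments, in addition to a factual one, are optimal for $K\ge2$ in a nonlinear model with paired samples. They count distinct non-zero patterns, as we do in our last step. Their model supplies a baseline environment, whereas the lower bound here must also cover designs without one.

## 3 INTERVENTION DESIGN RELATIVE TO ONE EXPERIMENT

We begin by fixing the setting. Next, we reduce the intervention condition to a comparison of codes. Counting these codes then gives the minimal number of experiments and a design that attains it.

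### 3.1 TEMPORAL SEQUENCES WITH INTERVENTIONS

Let $C^t=(C_1^t,\dots,C_K^t)$ be the causal variables at time $t$. They may be multidimensional, with real or discrete coordinates. A *design* is a list of experiments $E_1,\dots,E_N\subseteq\{C_1,\dots,C_K\}$, and the *pattern* of $C_i$ is $b_i(l)=\mathbb 1[C_i\in E_l]$. A regime variable $R\in\{1,\dots,N\}$ selects the experiment at time $t+1$, and the intervention target of $C_i$ is $I_i=b_i(R)$. For any design under consideration, we assume:

- **(A1)** For every $l$, $P(R=l\mid C^t)>0$ almost surely.
- **(A2)** Given $C^t$ and $R$, the variable $C_i^{t+1}$ has a distribution $p_i(\cdot\mid C^t,I_i)$.
- **(A3)** For every $i$, $p_i(\cdot\mid C^t,0)\neq p_i(\cdot\mid C^t,1)$ with positive probability.

All three hold in the setting of Lippe et al. (2022b). There, the regime is drawn independently of the previous state, (A2) is the Markov property of the causal graph, and interventions are required to change the mechanism. Both soft and perfect interventions are allowed. As in CITRIS, we add a constant target $I_0=0$, with pattern $b_0=0$.

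**Definition 3.1.** *A design is* valid *if, for all $i\in\{1,\dots,K\}$ and $j\in\{0,\dots,K\}$ with $j\ne i$,*

$$C_i^{t+1}\not\perp\!\!\!\perp I_i\mid C^t,I_j. \tag{1}$$

This is Equation (2) of Lippe et al. (2022b). The case $j=0$ expresses their requirement that no target be constant. It matters only for $K=1$, since Equation (3) below shows that it follows from any other choice of $j$.

### 3.2 REDUCING THE CONDITION TO CODES

Condition on $C^t=c$ and $I_j=v$. By (A2), the joint distribution of $I_i$ and $C_i^{t+1}$ is

$$P(I_i=a,\;C_i^{t+1}\in A\mid c,v)=P(I_i=a\mid c,v)\;p_i(A\mid c,a).$$

It is a product distribution exactly when $I_i$ has only one possible value or the two mechanisms agree at $c$. By (A1), the possible values are $\{b_i(l):b_j(l)=v\}$ for almost every $c$. If no $v$ leaves two values, conditional independence therefore holds. If some $v$ does, it fails whenever $I_j=v$ and the mechanisms differ at $C^t$, an event of positive probability by (A1) and (A3). Thus

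$$\text{(1) fails}\iff b_i\text{ is a function of }b_j. \tag{2}$$

Now define the *relative code* $d_i(l)=b_i(l)\oplus b_i(1)$, where $\oplus$ is addition modulo 2. This at most exchanges the names of the two values of $b_i$. Hence the right side of (2) says that $d_i=f\circ d_j$ for some $f:\{0,1\}\to\{0,1\}$. Evaluating at $l=1$ gives $f(0)=0$, so $f$ is zero or the identity. Therefore

$$\text{(1) fails}\iff d_i=0\ \text{ or }\ d_i=d_j. \tag{3}$$

### 3.3 COUNTING THE EXPERIMENTS

Read $d_i(1)\cdots d_i(N)$ as a binary numeral. Its leading digit is zero, so it is an integer below $2^{N-1}$. By (3), a design is valid exactly when these $K$ integers are positive and distinct, which requires $K<2^{N-1}$. Conversely, if $K<2^{N-1}$, let $b_i$ be the $N$-digit binary expansion of $i$. Then $d_i=b_i$, and the design is valid. Since $K<2^{N-1}$ is equivalent to $N\ge\lfloor\log_2K\rfloor+2$, we have proved the following.

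**Proposition 3.2.** *Let $K\geq1$ and assume (A1)–(A3). A design is valid if and only if its relative codes $d_1,\dots,d_K$ are non-zero and pairwise distinct. The smallest valid design has exactly $\lfloor\log_2K\rfloor+2$ experiments, and one of them can be taken to be the observational regime.* ∎

The first experiment may in fact be prescribed freely, because a pattern is determined by its relative code and its first entry. Algorithm 1 gives the resulting design. For $S=\emptyset$, it is an instance of the construction of Lippe et al. (2022b).

> **Algorithm 1.** A smallest valid design containing a given experiment.
>
> **Input:** $K$ and a set $S\subseteq\{C_1,\dots,C_K\}$.
>
> 1. Write each $i\in\{1,\dots,K\}$ in binary with $N=\lfloor\log_2K\rfloor+2$ digits.
> 2. For $l=1,\dots,N$, return $E_l=S\,\triangle\,\{C_i:\text{the }l\text{-th digit of }i\text{ from the left is }1\}$, where $\triangle$ denotes symmetric difference.

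## 4 EXAMPLES

To illustrate Proposition 3.2, consider the four experiments that Lippe et al. (2022b, Table 2) use for the six variables of Temporal Causal3DIdent. Table 1 reorders their variables. The codes are the integers $1,\dots,6$, so the design is valid. Three experiments would offer only the codes $1,2,3$.

**Table 1:** The six-variable design and its relative codes.

| Variable | $E_1$ | $E_2$ | $E_3$ | $E_4$ | Code |
|---|---|---|---|---|---|
| hue_b | 0 | 0 | 0 | 1 | 1 |
| rot_o | 0 | 0 | 1 | 0 | 2 |
| rot_s | 0 | 0 | 1 | 1 | 3 |
| hue_s | 0 | 1 | 0 | 0 | 4 |
| pos_o | 0 | 1 | 0 | 1 | 5 |
| hue_o | 0 | 1 | 1 | 0 | 6 |

The same test applies without an observational regime. For $K=2$, the two single-target experiments give the patterns $10$ and $01$. Both have relative code $01$, so this design is invalid. For $K=3$, the three single-target experiments give the relative codes $011$, $010$ and $001$, so this design is valid and optimal.

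## 5 CONCLUSION

Under (A1)–(A3), the intervention condition of CITRIS holds exactly when the patterns, taken relative to one experiment, are distinct and non-zero. This explains the two parts of the bound $\lfloor\log_2K\rfloor+2$. One experiment serves as the reference, and the other $\lfloor\log_2K\rfloor+1$ supply the binary digits needed to write the numbers from $1$ to $K$.

## A VALIDITY AND IDENTIFIABILITY

This appendix is not needed for Proposition 3.2. It shows that validity and (A1)–(A3) alone do not guarantee recovery of the latent variables. The example uses the familiar orthogonal symmetry of Gaussian noise, against which Lippe et al. (2023a,b) impose additional assumptions.

Take $K=3$ and the valid design $\emptyset,\{C_2,C_3\},\{C_1,C_3\}$, with the experiment drawn uniformly and independently at each step. Let $C^t=I^t+\varepsilon^t$, where $I^t$ is the vector of targets and the $\varepsilon^t$ are standard Gaussian vectors, independent of each other and of the targets. Then (A1)–(A3) hold.

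All three target vectors are orthogonal to $u=(1,1,-1)^\top$, so the reflection $Q=\mathrm{Id}-\tfrac23uu^\top$ fixes them. It also preserves the distribution of the noise. The observation functions $X^t=C^t$ and $X^t=QC^t$ therefore give the same distribution of $(X^t,I^t)_t$. However, the first causal variable is $X_1$ in one model and $(X_1-2X_2+2X_3)/3$ in the other. Neither is a function of the other, so the data do not determine this variable, even up to an invertible transformation.
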